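\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}_\varepsilon}
\newcommand{\CVaR}{\mathbb{P}\text{-CVaR}_{\varepsilon}}
\newcommand{\Fr}{\mathrm{F}}

\title{\LARGE \bf Minimum Transmission Rates for Risk-Aware Ultimate Boundedness\\ under Uncorrelated Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how often a sensor must transmit to guarantee an ultimate bound in worst-case Conditional Value-at-Risk (CVaR) at level $\varepsilon$. The system is linear, its disturbances are known only to be zero-mean and uncorrelated with a given covariance, and all deterministic causal triggers, packet contents and receivers are allowed. For remote tracking of an output of any such system, a family of semidefinite programs gives the least worst-case rate within a factor $32/(1-\varepsilon)$. For stable systems, the optimal ultimate bound is found with its exact constant as the rate and $\varepsilon$ tend to zero. For a scalar output, it is the value of an $\mathcal{H}_1$--$\mathcal{H}_2$ decomposition of the transfer function $G$. In particular, for stable strictly proper systems, the least rate that keeps the error surely below $\sigma$ is asymptotic to $\|G\|_{\mathcal{H}_1}^2/\sigma^2$ as $\sigma\to\infty$. A sharp logarithmic law is proved for the integrator. The results carry over to event-triggered control, exactly for fully actuated plants and up to a dimension-dependent factor in the bound for stabilizable plants.
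\end{abstract}

\section{Introduction}\label{sec:intro}
A controller that communicates less often reacts later, and late reactions matter most when a rare, large disturbance occurs. The designer of a networked system therefore needs to know how many transmissions a given limit on tail risk requires. This is difficult to decide when only the second-order statistics of the disturbance have been identified.

Kishida \cite{Kis22} defined ultimate boundedness and positive invariance through the worst-case Conditional Value-at-Risk (CVaR) \cite{RocU00,ZymKR13} over all disturbance sequences with given first two moments; see also \cite{VanKGM16}. That paper gives threshold triggers that guarantee a prescribed bound. The saving in transmissions is observed in simulation, and the least possible rate is not determined. Optimal triggering has mostly been studied for a known noise law, such as Brownian motion \cite{AstB02}, independent symmetric unimodal noise in first-order systems \cite{LipM11,ChaM17}, and Gauss--Markov models \cite{SolBHJ23}. Worst-case lower bounds are available for the bit rate needed for stabilization \cite{TalC16,KhoTCF20} and for the transmission rate at a given $\ell_2$ gain \cite{AntH23}. These results do not cover moment ambiguity or tail risk.

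This paper proves matching upper and lower bounds for the ambiguity set of \cite{Kis22}. Let $r^*(R,\varepsilon)$ be the smallest worst-case CVaR ultimate bound on the error with which a deterministic scheme of worst-case rate at most $R$ can track an output with transfer function $G$. For every linear system, stable or not, semidefinite programs determine the required rate within a factor $32/(1-\varepsilon)$ (Corollary \ref{cor:universal}). For a stable system with a scalar output,
\begin{align*}
r^*(R,\varepsilon)\sim\inf_{F}\left\{\frac{\|F\|_{\mathcal{H}_1}}{\sqrt R}+\frac{\|G-F\|_{\mathcal{H}_2}}{\sqrt\varepsilon}\right\}\quad\text{as }R,\varepsilon\to0,
\end{align*}
where $F$ is stable and strictly causal (Theorem \ref{thm:stable}, which also covers vector outputs). The part $F$ is followed by transmissions, and the part $G-F$ is accepted as risk. If $G$ is also strictly proper, the least rate that keeps the error surely below $\sigma$ is asymptotic, as $\sigma\to\infty$, to
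\begin{align*}
\frac1{\sigma^2}\left(\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{S_z(\omega)}\,d\omega\right)^2,
\end{align*}
where $S_z$ is the output spectral density. Thus the $\mathcal{H}_1$ norm measures the number of events, as the $\mathcal{H}_2$ norm measures variance. For the unit integrator, $R\,r^{*2}\sim\pi^{-2}\ln^2\max\{R,\varepsilon\}$ as $R,\varepsilon\to0$, whereas periodic sampling gives $1/\varepsilon$ (Theorem \ref{thm:int}).

Two features of the model should be kept in mind. First, the rate counts packets, and the receiver may compute between them. Second, although the true disturbance is assumed i.i.d.\ in \cite{Kis22}, the worst case is taken there, as here, over a set defined only by moments. Our schemes are valid for i.i.d.\ disturbances. Our lower bounds use uncorrelated but dependent ones, and they are not claimed for the i.i.d.\ subclass.

Several tools are borrowed. Square-root factorization of a filter, and the resulting integral of its gain, appear in differentially private filtering \cite{LeNP14,DviMPST24}. Packets are counted by the projection argument behind the Kaczmarz method and the perceptron mistake bound \cite{Nov62}. The squared logarithm is that of the Rademacher--Menshov theorem on orthogonal series \cite{KasS89}. The main new step is a lower bound for arbitrary triggers, in which a dual solution of the semidefinite program is turned into a disturbance by Nehari's theorem.

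Section \ref{sec:pre} collects preliminaries. Section \ref{sec:track} proves the bounds for general systems without inputs, and Section \ref{sec:exact} derives the exact laws. Section \ref{sec:event} treats event-triggered control and gives examples, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_\Fr$, the sum of singular values is $\|\cdot\|_*$, and $M^\dagger$ is the pseudoinverse of $M$. We write $a\sim b$ if $a/b\to1$.

For a power series $F(\zeta)=\sum_{k\ge0}f_k\zeta^k$ with real matrix coefficients, let $[F]=[f_0\ f_1\ \cdots]$ and $[F]_T=[f_0\ \cdots\ f_T]$. We write $F\in\mathcal{H}_2$ if $\|F\|_2=\|[F]\|_\Fr$ is finite, and then set
\begin{align*}
\|F\|_{L_1}=\frac1{2\pi}\int_{-\pi}^{\pi}\|F(e^{\mathrm{i}\omega})\|_*\,d\omega,\qquad
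\|F\|_1=\max_{\|Z\|_\Fr\le1}\|ZF\|_{L_1},
\end{align*}
where $Z$ is real and square. If $F$ has one row, $\|F\|_1=\|F\|_{L_1}$ is the usual $\mathcal{H}_1$ norm. Concavity of $W\mapsto\Tr(W^{1/2})$ and the Cauchy--Schwarz inequality give
\begin{align}
\|ZF\|_{L_1}\le\|Z[F]\|_*\le\|Z\|_\Fr\|F\|_2.\label{eq:norms}
\end{align}

\subsection{Conditional Value-at-Risk}
Let $\mathcal{P}$ be the set of laws of sequences $w=(w_t)_{t\ge0}$ in $\mathbb{R}^{n_w}$ with
\begin{align*}
\Ex[w_i]=0,\qquad \Ex[w_iw_j^\top]=\delta_{ij}I\quad\text{for all }i,j.
\end{align*}
A covariance $\Sigma_w\succ0$ is absorbed into the system matrices. For $\varepsilon\in(0,1)$ and a loss $\ell\ge0$, the CVaR and its dual representation \cite{RocU00,ShaDR09} are
\begin{align}
\CVaR[\ell]=\inf_{\beta\in\mathbb{R}}\Big\{\beta+\frac1\varepsilon\Ex[(\ell-\beta)^+]\Big\}
=\sup\Big\{\Ex[q\ell]:0\le q\le\frac1\varepsilon,\ \Ex[q]=1\Big\}.\label{eq:cvar}
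\end{align}
Hence, for every event $\mathcal{E}$ of probability $\varepsilon$,
\begin{align}
\Ex[\ell\mid\mathcal{E}]\le\CVaR[\ell]\le\Ex[\ell]/\varepsilon.\label{eq:sandwich}
\end{align}

\begin{defi}[Worst-case risk]
For a vector-valued Borel function $y$ of $w$, let
\begin{align*}
\Risk[y]=\Big(\sup_{\mathbb{P}\in\mathcal{P}}\CVaR[\|y\|^2]\Big)^{1/2}.
\end{align*}
\end{defi}
By \eqref{eq:cvar} and Minkowski's inequality, $\Risk$ satisfies the triangle inequality. The ball of radius $r$ is a worst-case CVaR ultimate bound for $(y_t)$ in the sense of \cite{Kis22} if $\Risk[y_t]\le r$ for all large $t$. The infimum of such radii is $\limsup_t\Risk[y_t]$.

Let $\mathcal{P}^-$ be the set of zero-mean laws under which every vector $(w_0,\dots,w_t)$ has covariance $\preceq I$.

\begin{lem}[Smaller covariances]\label{lem:sub}
For Borel functions $\ell,\ell_t\ge0$ of $w$, the suprema of $\CVaR[\ell]$ and of $\limsup_t\Ex[\ell_t]$ are the same over $\mathcal{P}^-$ as over $\mathcal{P}$.
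\end{lem}
\begin{proof}
Let $w$ have a law in $\mathcal{P}^-$. Independently, take a centered Gaussian sequence $\gamma$ with covariances $\delta_{ij}I-\Ex[w_iw_j^\top]$ and a Bernoulli variable $b$ of mean $\eta$. Then $w'=w+b\gamma/\sqrt\eta$ has a law in $\mathcal{P}$, and $\Ex[q\ell(w')]\ge(1-\eta)\Ex[q\ell(w)]$ for every $q\ge0$ defined on the original space. Let $\eta\to0$.
\end{proof}

\subsection{Useful Results}
\begin{lem}[An alternative]\label{lem:alt}
Let $\mathcal{A}\subseteq\mathbb{R}^d$ and $0<c<1$. There is a random vector $\xi$ with finitely many values that satisfies one of the following:
\begin{itemize}
\item[(i)] $\xi\in\mathcal{A}$ surely and $\Ex[\xi\xi^\top]\preceq I$;
\item[(ii)] $\xi\notin\mathcal{A}$ surely, $\Ex[\xi]=0$ and $\Ex[\xi\xi^\top]=cI$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose (i) is impossible. Then $I$ is not in the convex set $\operatorname{conv}\{aa^\top:a\in\mathcal{A}\}+\{W:W\succeq0\}$. Separation gives a nonzero $\Pi\succeq0$ with $a^\top\Pi a\ge\Tr(\Pi)$ for all $a\in\mathcal{A}$; if $\mathcal{A}$ is empty, take $\Pi=I$. Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $\Pi$, and let $\xi=\sqrt c\sum_i\pm u_i$ with independent fair signs. Then $\xi^\top\Pi\xi=c\Tr(\Pi)<\Tr(\Pi)$, so (ii) holds.
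\end{proof}

The matrix form of Nehari's theorem \cite[Ch.~2]{Pel03} states that the norm of a block Hankel matrix $(M_{i+j-1})_{i,j\ge1}$ is the minimum of $\operatorname{ess\,sup}_\omega\|\Psi(\omega)\|$ over all matrix functions $\Psi$ whose coefficient of $e^{-\mathrm{i}k\omega}$ is $M_k$ for every $k\ge1$. We need a finitely supported version.

\begin{lem}[Finite extension]\label{lem:nehari}
Let $M_1,\dots,M_T$ be real matrices, let $M_k=0$ for $k>T$, and suppose $\|(M_{i+j-1})_{i,j\ge1}\|^2\le1/\rho$. For each integer $\kappa\ge1$ there are real matrices $\tilde M_k$, $k\in\mathbb{Z}$, such that $\tilde M_k=M_k$ for $k\ge1$, $\tilde M_k=0$ for $k\le-\kappa T$, and
\begin{align*}
\Big\|\sum_k\tilde M_ke^{-\mathrm{i}k\omega}\Big\|^2\le\frac{1+1/\kappa}{\rho}\quad\text{for all }\omega.
\end{align*}
\end{lem}
\begin{proof}
Take $\Psi$ from Nehari's theorem. Averaging $\Psi(\omega)$ with $\overline{\Psi(-\omega)}$ makes its coefficients real. With $n=\kappa T$, multiply the $k$th coefficient by the $k$th entry of the sequence $n^{-1}\mathbf{1}_{\{1,\dots,T+n\}}*\mathbf{1}_{\{1-n,\dots,0\}}$. This entry is $1$ for $1\le k\le T$ and $0$ for $k\le-n$. The operation convolves $\Psi$ with $1/n$ times a product of two Dirichlet kernels. By the Cauchy--Schwarz inequality, this kernel has mean modulus at most $\sqrt{(T+n)n}/n=\sqrt{1+1/\kappa}$.
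\end{proof}

\section{Linear System without Inputs}\label{sec:track}
This section considers remote tracking of an output. No stability assumption is made.

\subsection{System Model}
Let
\begin{align}
x_{t+1}=Ax_t+Ew_t,\qquad z_t=Cx_t+Dw_t,\label{eq:sys}
\end{align}
with $x_t\in\mathbb{R}^{n_x}$, $z_t\in\mathbb{R}^{n_z}$ and a known initial state. The Markov parameters are $g_0=D$ and $g_k=CA^{k-1}E$, and $G(\zeta)=\sum_kg_k\zeta^k$.

\begin{defi}[Scheme, rate and risk]\label{def:scheme}
At time $t$ the sensor knows $w_0,\dots,w_{t-1}$. It either stays silent or sends a packet, which is a real vector of any length. The receiver computes $\hat z_t$ from the packets and silences up to and including time $t$. A \emph{scheme} is a sequence of deterministic Borel rules for both. Let $e_t=z_t-\hat z_t$, and let $\nu_t$ be the number of packets sent before time $t$. The \emph{rate} and the \emph{risk} of the scheme are, respectively,
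\begin{align*}
\sup_{\mathbb{P}\in\mathcal{P}}\limsup_{t\to\infty}\frac{\Ex[\nu_t]}{t}
\qquad\text{and}\qquad\limsup_{t\to\infty}\Risk[e_t].
\end{align*}
The infimum of the risks of schemes with rate at most $R$ is denoted by $r^*(R,\varepsilon)$.
\end{defi}

Fix an integer $T\ge1$ and $\rho>0$. Let $H=[G]_T$, and let $S$ be the block shift $(a_0,\dots,a_T)\mapsto(a_1,\dots,a_T,0)$ on $(\mathbb{R}^{n_w})^{T+1}$. Define $V_T=V_T(\rho,\varepsilon)\ge0$ by
\begin{align}
V_T^2&=\min\Big\{\frac{\Tr(X)}{\rho}+\frac{\Tr(Y)}{\varepsilon}:\ X,Y\succeq0,\ \ H^\top H\preceq Y+\sum_{k=1}^T(S^k)^\top XS^k\Big\}\label{eq:primal}\\
&=\max\Big\{\Tr(H\Lambda H^\top):\ 0\preceq\Lambda\preceq\frac I\varepsilon,\ \ \sum_{k=1}^TS^k\Lambda(S^k)^\top\preceq\frac I\rho\Big\}.\label{eq:dual}
\end{align}
These programs are dual to each other and strictly feasible, so their values agree and are attained.

Both solutions are used in factored form. If $H^\top H\preceq W^\top W$, then $H=(HW^\dagger)W$ and $\|HW^\dagger\|\le1$. Thus an optimal pair $(X,Y)$ gives matrices $L_k$ with
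\begin{align}
H=L_0Y^{1/2}+\sum_{k=1}^TL_kX^{1/2}S^k,\qquad\sum_{k=0}^TL_kL_k^\top\preceq I.\label{eq:factor}
\end{align}
If $M$ has block rows $M_0,\dots,M_T$, and $M_k=0$ for $k>T$, then $\Lambda=MM^\top$ is feasible exactly when
\begin{align}
\|M\|^2\le1/\varepsilon,\qquad\|(M_{i+j-1})_{i,j\ge1}\|^2\le1/\rho.\label{eq:M}
\end{align}
Indeed, the block columns of this Hankel matrix are $S^kM$, $k\ge1$, padded with zeros. Hence $V_T$ is the maximum of $\|HM\|_\Fr$ subject to \eqref{eq:M}.

\subsection{Achievable Ultimate Bounds}
\begin{thm}[A scheme]\label{thm:upper}
There is a scheme of rate at most $\rho+1/(T+1)$ with $\Risk[e_t]\le V_T(\rho,\varepsilon)$ for all $t$. Each packet contains $n_x$ or $n_z$ numbers. If $D=0$ and $\varepsilon\le\rho$, the scheme can be chosen so that $\|e_t\|\le V_T(\rho,\varepsilon)$ for all $t$ and all $w$.
\end{thm}
\begin{proof}
Divide time into frames $t_0,\dots,t_0+T$. At time $t_0$ the sensor sends $x_{t_0}$. For $0\le s\le T$, put
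\begin{align*}
\chi_s=(w_{t_0+s},\dots,w_{t_0},0,\dots,0),\qquad\theta_s=X^{1/2}\chi_s.
\end{align*}
Let $\theta=(\theta_0,\dots,\theta_{T-1})$, and let $\Phi_s=[L_s\ \cdots\ L_1\ 0\ \cdots\ 0]$, so that $\Phi_s\theta=\sum_{k=1}^sL_k\theta_{s-k}$. The sensor knows $\Phi_s\theta$ at time $t_0+s$. Since $S^k\chi_s$ equals $\chi_{s-k}$ for $k\le s$ and vanishes for $k>s$, \eqref{eq:factor} gives
\begin{align*}
z_{t_0+s}=CA^sx_{t_0}+H\chi_s=CA^sx_{t_0}+\Phi_s\theta+L_0Y^{1/2}\chi_s.
\end{align*}

Both ends store a vector $\hat\theta$, which is reset to zero at $t_0$. At time $t_0+s$ the sensor forms $d_s=\Phi_s(\theta-\hat\theta)$ and sends it if
\begin{align}
\|\Phi_s^\dagger d_s\|^2>\Tr(X)/\rho.\label{eq:trigger}
\end{align}
In that case both ends add $\Phi_s^\dagger d_s$ to $\hat\theta$. The receiver then outputs $\hat z_{t_0+s}=CA^sx_{t_0}+\Phi_s\hat\theta$.

The matrix $Q_s=\Phi_s^\dagger\Phi_s$ is an orthogonal projection, and an update replaces $\theta-\hat\theta$ by $(I-Q_s)(\theta-\hat\theta)$. Each update therefore lowers $\|\theta-\hat\theta\|^2$ by more than $\Tr(X)/\rho$. Because $\Ex\|\theta\|^2\le T\Tr(X)$, the expected number of updates in a frame is at most $T\rho$; if $X=0$, there are none. This proves the bound on the rate.

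After the decision at time $t_0+s$, we have $\|Q_s(\theta-\hat\theta)\|^2\le\Tr(X)/\rho$. Since $\Phi_s=\Phi_sQ_s$ and $\|[\Phi_s\ L_0]\|\le1$,
\begin{align}
\|e_{t_0+s}\|^2\le\Tr(X)/\rho+\chi_s^\top Y\chi_s.\label{eq:path}
\end{align}
By \eqref{eq:sandwich}, the last term has CVaR at most $\Tr(Y)/\varepsilon$. This proves the bound on the risk.

Finally, let $D=0$ and $\varepsilon\le\rho$. Then $HS^\top S=H$, and $S^kS^\top S=S^k$ for $k\ge1$. Multiplying the constraint in \eqref{eq:primal} by $S^\top S$ on both sides shows that $(X+SYS^\top,0)$ is feasible. Its cost is no larger, so we may take $Y=0$ in \eqref{eq:path}.
\end{proof}

\subsection{Necessary Transmission Rates}
A dual solution describes a pulse that can be played in two ways. The first constraint in \eqref{eq:M} allows it to be played once with probability $\varepsilon$, so the sensor cannot afford to ignore it. The second allows it to be repeated at a rate close to $\rho$.

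\begin{thm}[A lower bound for all schemes]\label{thm:lower}
Let $\kappa\ge1$ be an integer. Every scheme with risk less than $V_T(\rho,\varepsilon)$ has rate at least
\begin{align}
\frac{(1-\varepsilon)\rho}{(1+1/\kappa)^2(1+\kappa^2T\rho)}.\label{eq:lower}
\end{align}
\end{thm}
\begin{proof}
Choose $c\in(0,1)$ and $t_1$ such that
\begin{align}
\Risk[e_t]^2<cV_T^2\quad\text{for all }t\ge t_1.\label{eq:assume}
\end{align}
Let $M$ satisfy \eqref{eq:M} and $\|HM\|_\Fr=V_T$, and take $\tilde M_k$ from Lemma \ref{lem:nehari}. Set
\begin{align*}
\tau=(1+1/\kappa)/\rho,\qquad J=\kappa(\kappa+1)T,\qquad a=1/(\tau+J).
\end{align*}
By Lemma \ref{lem:sub}, laws in $\mathcal{P}^-$ may be used for both the rate and the risk.

\emph{Step 1: pulses.} Divide time into slots of length $(\kappa+1)^2T=T+J+\kappa T$. In the slot starting at $t_0$, call the $J$ times $j=t_0+T,\dots,t_0+T+J-1$ \emph{targets}. A vector $s=(s_j)$ indexed by the targets generates the disturbance
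\begin{align}
w_t=\sum_j\tilde M_{j-t}s_j.\label{eq:pulse}
\end{align}
It vanishes outside the slot, and by Parseval's identity the map $s\mapsto w$ has squared norm at most $\tau$. The \emph{pulse} $(j,\xi)$ is the case in which $s_j=\xi$ and all other entries are zero.

For a history $h=(w_t)_{t<t_0}$, let $\mathcal{A}_{h,j}$ be the set of $\xi$ such that a packet is sent during $t_0,\dots,j$ when $h$ is followed by the pulse $(j,\xi)$. This depends only on the part of the pulse before time $j$, namely $w_{j-k}=M_k\xi$ for $1\le k\le T$. Call $j$ \emph{guarded} after $h$ if alternative (i) of Lemma \ref{lem:alt} is available for $\mathcal{A}_{h,j}$. Otherwise, alternative (ii) is available.

\emph{Step 2: a law that causes transmissions.} We define a law $\mathbb{P}_0$ slot by slot. Each history will have finitely many possible values, so no measurability issue arises.

Given $h$, let $n_h$ be the number of guarded targets, and choose a vector $\xi_j$ as in (i) for each of them. For each guarded $j$, play the pulse $(j,\xi_j)$ with probability $a$. With the remaining probability $1-an_h>0$, use \eqref{eq:pulse} with
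\begin{align*}
s_j=-\frac{a}{1-an_h}\Ex[\xi_j]\ \text{ for guarded }j,\qquad s_j=0\ \text{ otherwise}.
\end{align*}
Then $\Ex[s\mid h]=0$. Since $\|\Ex[\xi_j]\|\le1$,
\begin{align*}
\Ex[ss^\top\mid h]\preceq\Big(a+\frac{a^2n_h}{1-an_h}\Big)I=\frac{I}{\tau+J-n_h}\preceq\frac I\tau.
\end{align*}
The disturbance in each slot thus has conditional mean zero and conditional covariance $\preceq I$, and so $\mathbb{P}_0\in\mathcal{P}^-$. By construction, the slot contains a packet with probability at least $a\Ex[n_h]$.

\emph{Step 3: most targets are guarded.} Let $t_0\ge t_1$, and suppose that some target $j$ is unguarded with $\mathbb{P}_0$-probability at least $\varepsilon$. Define a second law as follows. Draw $h$ from $\mathbb{P}_0$. Using an additional coin, select an event $\mathcal{E}$ of probability $\varepsilon$ on which $j$ is unguarded. On $\mathcal{E}$, draw $\xi$ according to (ii) for $\mathcal{A}_{h,j}$ and set
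\begin{align*}
w_{j-k}=M_k\xi,\qquad0\le k\le T.
\end{align*}
In all other cases, set $w_t=0$ for $t\ge t_0$. The added block has conditional mean zero given $h$, and its covariance is $\varepsilon cMM^\top\preceq I$. Hence this law is also in $\mathcal{P}^-$.

On $\mathcal{E}$ the sensor is silent during $t_0,\dots,j$, so $\hat z_j$ is a function of $h$. Therefore $e_j=b(h)+HM\xi$ on $\mathcal{E}$, for some function $b$. By \eqref{eq:sandwich} and (ii),
\begin{align*}
\Risk[e_j]^2\ge\Ex\big[\|b(h)+HM\xi\|^2\mid\mathcal{E}\big]\ge c\|HM\|_\Fr^2=cV_T^2.
\end{align*}
This contradicts \eqref{eq:assume}.

It follows that $\Ex[n_h]\ge(1-\varepsilon)J$ in every slot with $t_0\ge t_1$. By Step 2, the rate is at least $(1-\varepsilon)aJ/((\kappa+1)^2T)$, which equals \eqref{eq:lower}.
\end{proof}

The two theorems match up to a constant that does not depend on the system or its dimensions.

\begin{cor}[The least rate for any linear system]\label{cor:universal}
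Let $U_T=V_T(1/T,\varepsilon)$, and let $R^*$ be the infimum of the rates of schemes with risk at most $r$. If $U_T\le r<U_{T+1}$, then
\begin{align*}
\frac{1-\varepsilon}{8(T+1)}\le R^*\le\frac2T.
\end{align*}
If $r\ge U_T$ for all $T$, then $R^*=0$. If $r<U_1$ and $r$ is achievable, then $(1-\varepsilon)/8\le R^*\le1$.
\end{cor}
\begin{proof}
Apply Theorems \ref{thm:upper} and \ref{thm:lower} with $\kappa=1$ and with $\rho$ equal to the reciprocal of the horizon.
\end{proof}

Step 3 uses the fact that the scheme is deterministic. Randomization can change only the constants.

\begin{prop}[Randomized schemes]\label{prop:random}
Suppose the sensor and the receiver share a random seed independent of $w$. If the risk is less than $V_T(\rho,\varepsilon)/\sqrt2$, the rate is at least $\rho/(16(1+T\rho))$.
\end{prop}
\begin{proof}
Use the preceding proof with $\kappa=1$ and with the seed included in $h$. Lemma \ref{lem:sub} is unaffected by the seed. Let $\xi=\sum_i\pm u_i$, with independent fair signs and an orthonormal eigenbasis $(u_i)$ of $(HM)^\top HM$. Then $\|HM\xi\|=V_T$ surely. Independently of $h$, play each pulse $(j,\xi)$ with probability $a$, and play $s=0$ otherwise. This law is in $\mathcal{P}^-$.

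Let $p_j$ be the probability that neither $\xi$ nor $-\xi$ lies in $\mathcal{A}_{h,j}$. Repeat Step 3 with this $\xi$ and an independent event $\mathcal{E}$. Averaging over $\pm\xi$ gives $\Risk[e_j]^2\ge p_jV_T^2$. Thus $p_j\le1/2$ for large $j$, and $\xi\in\mathcal{A}_{h,j}$ with probability at least $(1-p_j)/2\ge1/4$. So \eqref{eq:lower} holds with $1/4$ in place of $1-\varepsilon$.
\end{proof}

\section{Exact Laws at Low Rates}\label{sec:exact}
Theorem \ref{thm:upper} loses little when $T\rho$ is large, and Theorem \ref{thm:lower} loses little when $T\rho$ and $\varepsilon$ are small. Exact constants therefore follow when $V_T$ varies slowly with $T$.

\subsection{Stable Systems}
For Schur $A$, define
\begin{align}
\mathcal{K}(R,\varepsilon)=\inf_{F\in\mathcal{H}_2,\ F(0)=0}\ \max_{\|Z\|_\Fr\le1}\left\{\frac{\|ZF\|_{L_1}}{\sqrt R}+\frac{\|Z[G-F]\|_*}{\sqrt\varepsilon}\right\}.\label{eq:K}
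\end{align}
For a scalar output the maximum is $\|F\|_1/\sqrt R+\|G-F\|_2/\sqrt\varepsilon$, so $\mathcal{K}$ is a $K$-functional in the sense of interpolation theory. By \eqref{eq:norms} and the triangle inequality,
\begin{align}
\mathcal{K}(R,\varepsilon)\ge\|G\|_1/\sqrt{\max\{R,\varepsilon\}}.\label{eq:Klow}
\end{align}
If $D=0$ and $\varepsilon\le R$, the choice $F=G$ gives equality.

\begin{lem}[Frequency-domain bounds]\label{lem:freq}
For any $A$ and any $F\in\mathcal{H}_2$ with $F(0)=0$,
\begin{align}
V_T(\rho,\varepsilon)\le\max_{\|Z\|_\Fr\le1}\left\{\frac{\|ZF\|_{L_1}}{\sqrt\rho}+\frac{\|Z[G-F]_T\|_*}{\sqrt\varepsilon}\right\}.\label{eq:weak}
\end{align}
If $A$ is Schur and $G\ne0$, then, with $c_G=(\sum_kk^2\|g_k\|_\Fr^2)^{1/2}/\|G\|_1$,
\begin{align}
(1-c_G/T)\,\mathcal{K}(\rho,\varepsilon)\le V_T(\rho,\varepsilon)\le\mathcal{K}(\rho,\varepsilon).\label{eq:VK}
\end{align}
\end{lem}
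\begin{proof}
For \eqref{eq:weak}, assume $V_T>0$. Let $M$ be optimal, and put $\Gamma=HM$ and $Z=(\Gamma\Gamma^\top)^{1/2}/V_T$. Then $\|Z\|_\Fr=1$ and $\|Z\Gamma\|_*=V_T$. With $\tilde M_k$ from Lemma \ref{lem:nehari},
\begin{align*}
\Gamma=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm{i}\omega})\sum_k\tilde M_ke^{-\mathrm{i}k\omega}\,d\omega+[G-F]_TM.
\end{align*}
Multiply by $Z$, take nuclear norms, and let $\kappa\to\infty$. This gives \eqref{eq:weak}, and hence the upper bound in \eqref{eq:VK}.

For the lower bound, use \eqref{eq:factor} and write $X^{1/2}=[N_0\ \cdots\ N_T]$. The polynomial
\begin{align*}
F(\zeta)=\Big(\sum_{k=1}^TL_k\zeta^k\Big)\Big(\sum_{k=0}^TN_k\zeta^k\Big)
\end{align*}
satisfies $F(0)=0$ and $[G-F]_T=L_0Y^{1/2}$. Therefore
\begin{align*}
\|ZF\|_{L_1}^2\le\Tr(X)\sum_{k=1}^T\|ZL_k\|_\Fr^2,\qquad\|Z[G-F]_T\|_*^2\le\Tr(Y)\|ZL_0\|_\Fr^2.
\end{align*}
Since $\sum_{k=0}^T\|ZL_k\|_\Fr^2\le\|Z\|_\Fr^2$, the right side of \eqref{eq:weak} is at most $V_T$ for this $F$.

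Let $\mathcal{F}_T$ be the Fej\'er mean, which multiplies the $k$th coefficient by $(1-|k|/(T+1))^+$. It is an average of rotations, so $\|Z\mathcal{F}_TF\|_{L_1}\le\|ZF\|_{L_1}$. Its weights lie in $[0,1]$ and vanish for $k>T$, so $\|Z[\mathcal{F}_T(G-F)]\|_*\le\|Z[G-F]_T\|_*$. Now write
\begin{align*}
G=\mathcal{F}_TF+\mathcal{F}_T(G-F)+(G-\mathcal{F}_TG).
\end{align*}
The last term vanishes at $\zeta=0$ and has $\mathcal{H}_2$ norm at most $c_G\|G\|_1/T$. Add it to the first term if $\rho\ge\varepsilon$, and to the second otherwise. By \eqref{eq:norms} and \eqref{eq:Klow},
\begin{align*}
\mathcal{K}(\rho,\varepsilon)\le V_T+\frac{c_G\|G\|_1}{T\sqrt{\max\{\rho,\varepsilon\}}}\le V_T+\frac{c_G}T\mathcal{K}(\rho,\varepsilon).
\end{align*}
\end{proof}

\begin{thm}[The optimal ultimate bound]\label{thm:stable}
Let $A$ be Schur and $G\ne0$. Then $r^*(R,\varepsilon)\le\mathcal{K}(R,\varepsilon)$ for all $R>0$ and $\varepsilon\in(0,1)$. As $R$ and $\varepsilon$ tend to zero, at any relative speed,
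\begin{align*}
r^*(R,\varepsilon)=\big(1-O(\varepsilon+R^{1/4})\big)\,\mathcal{K}(R,\varepsilon),
\end{align*}
where the implied constant depends only on $c_G$.
\end{thm}
\begin{proof}
By \eqref{eq:K}, $\sqrt\rho\,\mathcal{K}(\rho,\varepsilon)$ is nondecreasing in $\rho$. For $\rho<R$, Theorem \ref{thm:upper} with large $T$ and \eqref{eq:VK} give
\begin{align*}
r^*(R,\varepsilon)\le\mathcal{K}(\rho,\varepsilon)\le\sqrt{R/\rho}\,\mathcal{K}(R,\varepsilon).
\end{align*}
Letting $\rho\to R$ proves the upper bound.

For the lower bound, take $T=\kappa=\lceil R^{-1/4}\rceil$ and $\rho=(1+20(\varepsilon+R^{1/4}))R$. For small $R$ and $\varepsilon$ we have $\kappa^2T\rho\le16R^{1/4}$, and \eqref{eq:lower} exceeds $R$. Theorem \ref{thm:lower} and \eqref{eq:VK} then give
\begin{align*}
r^*(R,\varepsilon)\ge V_T(\rho,\varepsilon)\ge(1-c_G/T)\sqrt{R/\rho}\,\mathcal{K}(R,\varepsilon).
\end{align*}
\end{proof}

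\begin{cor}[The $\mathcal{H}_1$ law]\label{cor:H1}
Let $A$ be Schur, $D=0$ and $G\ne0$. Let $R_{\rm s}(\sigma)$ be the infimum of the rates of schemes with $\|e_t\|\le\sigma$ for all $t$ and all $w$. Then $R_{\rm s}(\sigma)\le\|G\|_1^2/\sigma^2$ for every $\sigma>0$, and
\begin{align*}
\lim_{\sigma\to\infty}\sigma^2R_{\rm s}(\sigma)=\|G\|_1^2.
\end{align*}
\end{cor}
\begin{proof}
For $\rho=\|G\|_1^2/\sigma^2$ and $\varepsilon\le\rho$, we have $V_T\le\mathcal{K}(\rho,\varepsilon)=\sigma$. The last part of Theorem \ref{thm:upper}, with $T\to\infty$, gives the upper bound. If $\sigma$ is large and $R_{\rm s}(\sigma)<R\le2\rho$, then Theorem \ref{thm:stable} gives
\begin{align*}
\sigma\ge r^*(R,R)\ge(1-O(R^{1/4}))\|G\|_1/\sqrt R.
\end{align*}
Let $R$ decrease to $R_{\rm s}(\sigma)$.
\end{proof}

\begin{rem}
For a scalar output, one payload bit per event is enough in Corollary \ref{cor:H1}. Let $L$ be the scalar outer function with $L(0)>0$ and $|L|^2=\|G(e^{\mathrm{i}\omega})\|$ on the unit circle, and let $N=G/(\zeta L)$. Then $\|L\|_2^2=\|N\|_2^2=\|G\|_1$. Apart from its known free response, $z_t=\phi_t^\top\theta$, where $\theta=N*w$ and $\phi_t$ lists the first $t$ coefficients of $L$ in reverse order. While $|\phi_t^\top(\theta-\hat\theta)|>\sigma$, send the sign of this error and add $\pm\sigma\phi_t/\|\phi_t\|^2$ to $\hat\theta$ accordingly. Every bit sent up to time $t$ lowers $\sum_{s<t}(\theta_s-\hat\theta_s)^2$ by more than $\sigma^2/\|G\|_1$. Since $\Ex[\theta_s^2]\le\|G\|_1$, at most $\|G\|_1^2/\sigma^2$ bits are sent per step on average.
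\end{rem}

\subsection{The Integrator}
The integrator has infinite $\mathcal{H}_1$ norm, but the divergence is only logarithmic.

\begin{thm}[A logarithmic law]\label{thm:int}
Let $A=E=C=1$ and $D=0$. As $R$ and $\varepsilon$ tend to zero, at any relative speed,
\begin{align*}
r^*(R,\varepsilon)\sim\frac{1}{\pi\sqrt R}\,\ln\frac1{\max\{R,\varepsilon\}}.
\end{align*}
\end{thm}
\begin{proof}
Put $\beta=\min\{1,\rho/\varepsilon\}$ and $b=1-\beta$. We first show that, if $T\beta\ge1$, then
\begin{align}
\sqrt\rho\,V_T(\rho,\varepsilon)=\pi^{-1}\ln(T\beta)+O(1),\label{eq:log}
\end{align}
with an absolute implied constant.

For the lower bound, let $m_0=0$ and
\begin{align*}
m_k=-m_{-k}=\frac{1-b^k}{\pi k}\Big(1-\frac k{T+1}\Big),\qquad1\le k\le T.
\end{align*}
For $0<\omega<\pi$, both $\sum_{k\ge1}k^{-1}\sin k\omega=(\pi-\omega)/2$ and $\sum_{k\ge1}k^{-1}b^k\sin k\omega=-\arg(1-be^{\mathrm{i}\omega})$ lie in $[0,\pi/2]$. Thus $\sum_{|k|\le T}m_ke^{-\mathrm{i}k\omega}$ is the Fej\'er mean of a function of modulus at most $1$, and its Hankel matrix has norm at most $1$. Also,
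\begin{align*}
\sum_{k=1}^Tm_k^2\le\pi^{-2}\int_0^\infty\min\{\beta^2,x^{-2}\}\,dx\le\beta\le\rho/\varepsilon.
\end{align*}
So $M_k=m_k/\sqrt\rho$ satisfies \eqref{eq:M}, and $\sqrt\rho\,V_T\ge\sum_{k=1}^Tm_k\ge(\ln(T\beta)-1)/\pi$.

For the upper bound, apply \eqref{eq:weak} to
\begin{align*}
F(\zeta)=\frac1T\sum_{n=T}^{2T-1}\sum_{k=1}^n\zeta^k-\frac{b\zeta}{1-b\zeta}
=\frac{\beta\zeta}{(1-\zeta)(1-b\zeta)}-\frac{\zeta^{T+1}(1-\zeta^T)}{T(1-\zeta)^2}.
\end{align*}
Here $g_k-f_k=b^k$ for $1\le k\le T$, and $\sum_{k\ge1}b^{2k}\le b/\beta\le\varepsilon/\rho$. The second term of \eqref{eq:weak} is therefore at most $1/\sqrt\rho$. For $\zeta=e^{\mathrm{i}\omega}$ and $y=|1-\zeta|$, we have $|1-b\zeta|\ge\max\{\beta,y/2\}$, so
\begin{align*}
|F|\le3T,\qquad|F|\le\min\Big\{\frac1y,\frac{2\beta}{y^2}\Big\}+\frac2{Ty^2}.
\end{align*}
Use $1/y=1/|\omega|+O(1)$ and split the integral at $|\omega|=1/T$ and $|\omega|=\beta$. This gives $\|F\|_1\le\pi^{-1}\ln(T\beta)+O(1)$ and proves \eqref{eq:log}.

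Now let $\lambda=\ln(1/\max\{R,\varepsilon\})\to\infty$. With $T=\lceil\lambda/R\rceil$ and $\rho=(1-1/\lambda)R$, Theorem \ref{thm:upper} gives $r^*\le V_T$. With $\kappa=\lceil\lambda\rceil$, $T=\lceil1/(\kappa^3R)\rceil$ and $\rho=(1+20(\varepsilon+1/\kappa))R$, we have $\kappa^3R\to0$, so \eqref{eq:lower} eventually exceeds $R$ and $r^*\ge V_T$. In both cases $\rho\sim R$ and $\ln(T\beta)=\lambda+O(\ln\lambda)$. The claim follows from \eqref{eq:log}.
\end{proof}

\begin{rem}
Letting $\varepsilon\to0$ shows that a sure error bound at rate $R$ is at least $(1-o(1))\ln(1/R)/(\pi\sqrt R)$. Thus every scheme for the integrator that enforces a sure bound certifies a radius larger than $r^*$ by an unbounded factor when $\varepsilon\to0$ and $\ln(1/R)/\ln(1/\varepsilon)\to\infty$.
\end{rem}

\section{Event-triggered Control}\label{sec:event}
This section transfers the preceding results to the closed loop.

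\subsection{System Model}
Let
\begin{align}
x_{t+1}=Ax_t+Bu_t+Ew_t,\label{eq:ctrl}
\end{align}
where $x_0$ is known and $E$ has full column rank, so that the states and inputs reveal the past disturbances. A \emph{control scheme} is as in Definition \ref{def:scheme}, except that the receiver outputs $u_t$. The triggers with zero-order hold in \cite{Kis22} are special cases. Let $r_{\rm c}^*(R,\varepsilon)$ be the infimum of $\limsup_t\Risk[x_t]$ over control schemes of rate at most $R$.

Write $x_t=x_t^w+x_t^u$, where $x_t^w$ is the state of \eqref{eq:sys} and $x_t^u=\sum_{k<t}A^{t-1-k}Bu_k$ is known to the receiver.

\subsection{Ultimate Boundedness}
\begin{cor}[Fully actuated plants]\label{cor:full}
If $B$ has full row rank, then $r_{\rm c}^*$ equals $r^*$ for $(C,D)=(A,E)$, and Corollary \ref{cor:universal} applies. If, in addition, $A$ is Schur, then $r_{\rm c}^*(R,\varepsilon)\sim\mathcal{K}(R,\varepsilon)$ as $R,\varepsilon\to0$, with $G(\zeta)=(I-\zeta A)^{-1}E$.
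\end{cor}
\begin{proof}
We have $x_{t+1}=z_t-\hat z_t$, with $z_t=Ax_t^w+Ew_t$ and $\hat z_t=-Ax_t^u-Bu_t$. The receiver can give $\hat z_t$ any value by choosing $u_t$. The last claim is Theorem \ref{thm:stable}.
\end{proof}

Next let $(A,B)$ be stabilizable, and remove redundant inputs so that $B$ has full column rank. The Riccati equation for the cost $\sum_t\|x_t\|^2$ has a solution $P\succeq I$, obtained as the limit of value iteration. Put
\begin{align*}
\Omega=B^\top PB,\quad K_0=-\Omega^{-1}B^\top PA,\quad A_0=A+BK_0,\quad B_0=B\Omega^{-1/2}.
\end{align*}
Then
\begin{align}
P=I+A_0^\top PA_0,\qquad A_0^\top PB_0=0,\qquad B_0^\top PB_0=I,\label{eq:ric}
\end{align}
and $A_0$ is Schur.

\begin{thm}[Stabilizable plants]\label{thm:general}
Let $r_0^2=\Tr(E^\top PE)/\varepsilon$, and let $r^*$ refer to \eqref{eq:sys} with $(C,D)=(\Omega^{1/2}K_0,0)$. For all $R>0$ and $\varepsilon\in(0,1)$,
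\begin{align*}
\max\Big\{r_0,\frac{r^*(R,\varepsilon)}{4n_x}\Big\}\le r_{\rm c}^*(R,\varepsilon)\le r_0+2n_x\,r^*(R,\varepsilon).
\end{align*}
\end{thm}
\begin{proof}
Let $v_t=\Omega^{1/2}(u_t-K_0x_t)$. Setting $\hat z_t=\Omega^{1/2}(u_t-K_0x_t^u)$ identifies control schemes with tracking schemes, with the same packets and with $e_t=-v_t$. Write $x_t=x_t^\circ+y_t$, where
\begin{align*}
x_{t+1}^\circ=A_0x_t^\circ+Ew_t,\qquad y_{t+1}=A_0y_t+B_0v_t,\qquad y_0=0.
\end{align*}
By \eqref{eq:sandwich} and \eqref{eq:ric}, $\limsup_t\Risk[x_t^\circ]\le r_0$.

First, by the Hankel argument used in \cite{BoyD87},
\begin{align}
\sum_{k\ge0}\|A_0^kB_0\|\le2n_x.\label{eq:l1}
\end{align}
Indeed, \eqref{eq:ric} gives $y_{t+1}^\top Py_{t+1}-y_t^\top Py_t=\|v_t\|^2-\|y_t\|^2$, so the map $v\mapsto y$ has $\ell_2$ gain at most $1$. Its Hankel matrix $(A_0^{i+j}B_0)_{i,j\ge0}$ has norm at most $1$ and rank at most $n_x$, and hence nuclear norm at most $n_x$. This bounds the sum of the norms of the blocks $(i,i)$, and also that of the blocks $(i,i+1)$.

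For the upper bound, take a tracking scheme of finite risk $r$. By also sending $z_t$ during finitely many initial steps, we may assume that every $\Risk[v_t]$ is finite. The triangle inequality and \eqref{eq:l1} give $\limsup_t\Risk[y_t]\le2n_xr$.

For the lower bound, take a control scheme with $\limsup_t\Risk[x_t]=r<\infty$. Let $w$ be i.i.d.\ Gaussian with covariance $I/\varepsilon$ on an event $\mathcal{E}$ of probability $\varepsilon$, and zero otherwise. This law is in $\mathcal{P}$. For large $t$, \eqref{eq:ric} and \eqref{eq:sandwich} give
\begin{align*}
\Ex[x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\mid\mathcal{E}]\ge r_0^2-\Risk[x_t]^2.
\end{align*}
Since $\Ex[x_t^\top Px_t\mid\mathcal{E}]$ is eventually bounded, $r\ge r_0$. It follows that $\limsup_t\Risk[y_t]\le2r$. By \eqref{eq:ric}, $v_t=B_0^\top Py_{t+1}$ and $Py_t=y_t+A_0^\top Py_{t+1}$. Hence
\begin{align*}
v_t=\sum_{k=0}^{n-1}(A_0^kB_0)^\top y_{t+1+k}+(A_0^nB_0)^\top Py_{t+1+n}.
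\end{align*}
Apply $\Risk$, let $n\to\infty$, and use \eqref{eq:l1} to obtain $\limsup_t\Risk[v_t]\le4n_xr$.
\end{proof}

\subsection{Positive Invariance}
Let $K$ be a gain with $\|A+BK\|<1$ and $(A+BK,E)$ reachable. By \cite[Theorem IV.6]{Kis22}, the ball of radius $r$ is worst-case CVaR positively invariant whenever
\begin{align}
\|u_t-Kx_t\|\le\sigma\quad\text{for all $t$ and all $w$},\label{eq:spec}
\end{align}
provided that $\|B\|\sigma+\|E\|_\Fr/\sqrt\varepsilon\le(1-\|A+BK\|)r$. For stable plants, the communication cost of this sufficient condition is as follows.

\begin{cor}[The cost of an input-error bound]
Let $A$ be Schur, let $B$ and $K$ be arbitrary, and suppose $G_K(\zeta)=\zeta K(I-\zeta A)^{-1}E$ is nonzero. The infimum of the rates of control schemes satisfying \eqref{eq:spec} is at most $\|G_K\|_1^2/\sigma^2$, and it is asymptotic to this value as $\sigma\to\infty$.
\end{cor}
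\begin{proof}
Apply Corollary \ref{cor:H1} with $z_t=Kx_t^w$ and $\hat z_t=u_t-Kx_t^u$.
\end{proof}

\subsection{Numerical Examples}
The following values are evaluations of the formulas for \eqref{eq:sys} with $C=E=1$ and $D=0$.

First let $A=a\in(-1,1)$. Expanding $(1-a\zeta)^{-1/2}$ gives $\|G\|_1=\sum_k\binom{2k}{k}^2(a/4)^{2k}$. For $a=-0.99$, a sure bound $\sigma$ therefore needs a rate of at most $4.57/\sigma^2$, although the stationary output variance is $50.25$.

For comparison, a trigger that holds the last sample and uses the threshold $\sigma$ must fire whenever $|x_t-x_{t-1}|>2\sigma$. For large $\sigma$, put $p=1/(2(1+a)\sigma^2)$. Let $w$ be i.i.d.\ Gaussian of variance $1/p$ with probability $p$, and zero otherwise. In the first case the variance of $x_t-x_{t-1}$ tends to $4\sigma^2$. The rate of this trigger is thus at least $0.317p$, which exceeds $15.8/\sigma^2$ for $a=-0.99$. As $a\to-1$, this lower bound grows like $1/(1+a)$, while $\|G\|_1^2$ grows only like $\ln^2(1+a)$.

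Next let $A=1$ and $R=0.01$. Take $T=999$, $\rho=0.009$ and
\begin{align*}
F(\zeta)=\zeta\Big(\sum_{k<T}\binom{2k}{k}4^{-k}\zeta^k\Big)^2.
\end{align*}
Then $[G-F]_T=0$ and $\|F\|_1<3.27$. By \eqref{eq:weak} and Theorem \ref{thm:upper}, the error can be kept surely below $34.5$. Holding periodic samples at the same rate has risk $\sqrt{99/\varepsilon}$, which is $99.5$ for $\varepsilon=0.01$ and $314.6$ for $\varepsilon=0.001$.

\section{Conclusion}\label{sec:conc}
For uncorrelated disturbances and deterministic schemes, the transmission rate required by a worst-case CVaR ultimate bound on the tracking error was determined within a factor $32/(1-\varepsilon)$ for every linear system. Exact constants were obtained at small rates and risk levels for stable systems and for the integrator, and they give the $\mathcal{H}_1$ norm an interpretation as an event rate. The results apply without loss to fully actuated control. Exact constants for underactuated plants and for randomized schemes, and the optimal rate when the disturbances are known to be independent, are not determined here.

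\begin{thebibliography}{99}
\bibitem{Kis22} M. Kishida, ``Risk-aware stability, ultimate boundedness, and positive invariance,'' arXiv:2204.07329, 2022.
\bibitem{RocU00} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, vol. 2, 2000.
\bibitem{ZymKR13} S. Zymler, D. Kuhn, and B. Rustem, ``Distributionally robust joint chance constraints with second-order moment information,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{VanKGM16} B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, ``Distributionally robust control of constrained stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{AstB02} K. J. {\AA}str\"om and B. M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{LipM11} G. M. Lipsa and N. C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
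\bibitem{ChaM17} J. Chakravorty and A. Mahajan, ``Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{SolBHJ23} T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, ``Value of information in feedback control: Global optimality,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{TalC16} P. Tallapragada and J. Cort\'es, ``Event-triggered stabilization of linear systems under bounded bit rates,'' arXiv:1405.6196.
\bibitem{KhoTCF20} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594.
\bibitem{AntH23} D. J. Antunes and J. P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033.
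\bibitem{LeNP14} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' arXiv:1207.4305.
\bibitem{DviMPST24} K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta, ``Efficient and near-optimal noise generation for streaming differential privacy,'' arXiv:2404.16706.
\bibitem{Nov62} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.
\bibitem{KasS89} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{ShaDR09} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming}. SIAM, 2009.
\bibitem{Pel03} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{BoyD87} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems Control Lett.}, vol. 9, 1987.
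\end{thebibliography}

\end{document}
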